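\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\err}{\mathrm{error}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Nasty versus malicious noise via Occam's razor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc, Huang, Malkin and Servedio (SODA 2026) proved that any efficient distribution-independent learner that tolerates $\eta$-rate \emph{malicious} noise can be converted into one that tolerates $\eta$-rate \emph{nasty} noise. Their proof passes through three auxiliary noise models, invokes the Blanc--Valiant equivalence of adaptive and oblivious adversaries, and requires a new amplification theorem.

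We give a proof of about a page whose only tool is Hoeffding's inequality. It achieves the same error and confidence with fewer samples. We also obtain two further results:
\begin{enumerate}
\item The conversion can be made to preserve deterministic hypotheses, and even proper learning. This answers a question of Blanc et al.
\item Their companion theorem, which separates the two noise models for fixed-distribution learning, has a short proof that uses no list-decoding theorem.
\end{enumerate}
\end{abstract}

\section{Introduction}

Two classical models add an adversary to PAC learning \cite{Val84}. In both, about an $\eta$ fraction of the examples are overwritten arbitrarily. They differ in who selects those examples:
\begin{itemize}
\item with \emph{malicious} noise \cite{Val85,KL93}, independent coin tosses select them;
\item with \emph{nasty} noise \cite{BEK02}, the adversary selects them after inspecting the whole sample.
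\end{itemize}
The nasty adversary looks much stronger, since even the examples it leaves alone are no longer independent. Nevertheless, Blanc, Huang, Malkin and Servedio \cite{BHMS26} showed that the models are essentially equivalent for efficient distribution-independent learning. They deal with the loss of independence using a general theorem of Blanc and Valiant \cite{BV24}, which applies to every statistical task.

\textbf{This paper: A direct reduction.} We show that PAC learning needs much less. A distribution-independent learner must succeed on the empirical distribution of the examples that the adversary leaves alone, however they were chosen. Occam's razor then transfers this success to the true distribution.

\subsection{Overview of results}

\textbf{Distribution-independent learning.} Our main contribution is a new proof of the main theorem of \cite{BHMS26} (their Theorem~1, stated formally as their Theorem~7).

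\begin{result}[\cite{BHMS26}; informal version of Theorem~\ref{thm:main}]\label{res:main}
Let $\cC$ be a class over $\bits^d$ that can be learned with $\eta$-rate malicious noise, to error $\eps$ and with failure probability $\delta$, in time $\mathrm{poly}(d,1/\eps,\log(1/\delta))$. Then $\cC$ can be learned with $\eta$-rate nasty noise, to error $1.01(\eps(1-\eta)+\eta)$ and with failure probability $1.01\delta$, in time $\mathrm{poly}(d,1/\eps,\log(1/\delta))$.
\end{result}

If the given learner uses $n$ examples, our reduction uses $O((nd+n^2\log(1/\delta))/\eps^2)$. The reduction of \cite{BHMS26} uses $O(n^4d^2\log(1/\delta)/\eps^6)$.

\textbf{Deterministic hypotheses.} Both reductions may output a randomized hypothesis. Blanc et al.\ ask whether a deterministic one can achieve the same parameters \cite[Section~1.1]{BHMS26}. A small change to our proof shows that it can.

\begin{result}[Informal version of Theorem~\ref{thm:det}]\label{res:det}
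If the given learner outputs efficiently evaluable deterministic hypotheses, then Theorem~\ref{res:main} holds with a learner that returns one of those hypotheses.
\end{result}

\textbf{Fixed-distribution learning.} We also reprove the result that \cite{BHMS26} set against Theorem~\ref{res:main}. Its proof is independent of the other two.

\begin{result}[\cite{BHMS26}; informal version of Theorem~\ref{thm:sep}]\label{res:sep}
Assume that one-way functions exist. For every constant $r>1$ there are a constant $\eta>0$ and a class that, under the uniform distribution, is efficiently learnable with $\eta$-rate malicious noise but not efficiently learnable to $51\%$ accuracy with $(\eta/r)$-rate nasty noise.
\end{result}

\subsection{Related work}

The only earlier proof of Theorem~\ref{res:main} that we know of is the original one. We keep three of its ideas: deleting examples amounts to changing the distribution, a malicious adversary can simulate i.i.d.\ outliers, and very small $\delta$ can be handled by a uniform mixture of hypotheses. Subsampling as a defense against adaptive adversaries is studied in \cite{BLMT22,BV24}. Our proof relies on no theorem from these three papers.

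The other ingredients are classical. Running a distribution-independent learner on an empirical distribution appears in \cite{PV88,BP92}. Proving generalization by counting possible outputs is Occam's razor \cite{BEHW87}, used here in the spirit of sample compression \cite{LW86}. More recently, Blanc \cite{Bla26} analyzed a specific learner in both noise models by bounding its error on the uncorrupted examples and applying uniform convergence. That paper also shows that the error $\eps(1-\eta)+\eta$ is optimal in general.

For Theorem~\ref{res:sep}, we take from \cite{BHMS26} the division of the domain into a key side and a pseudorandom value side, and the adversary that wipes out a sparse encoding of the key. Our encoding is different: it is a Bloom filter \cite{Blo70} containing the prefixes of the key. Using extractors to withstand false positives comes from group testing \cite{Che08}, and decoding by extending prefixes is a familiar device \cite{KM93,CN20}.

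\subsection{Future work}

The term $n^2\log(1/\delta)$ in our sample bound serves only to keep the realized noise rate within $O(\eps/n)$ of $\eta$. It would be interesting to know whether a sample size linear in $n$ suffices with no loss in the noise rate.

\section{Technical overview}

\subsection{Proof sketch for Theorems~\ref{res:main} and~\ref{res:det}}

We run the given learner $A$ on $n$ draws, with replacement, from a large corrupted sample. We then look at this experiment in two ways.
\begin{enumerate}
\item \emph{Fix the data.} The draws are now i.i.d. Each is an outlier with probability about $\eta$, and otherwise is a uniformly random uncorrupted example. This is an instance of malicious noise, so $A$ is likely to have error at most $\eps$ on the uncorrupted examples. Its error on the original clean sample is then at most about $\eps(1-\eta)+\eta$.
\item \emph{Fix the coins of $A$.} Over a domain $X$, the learner has $(2|X|)^n$ possible inputs, and hence at most that many possible outputs. This list of outputs does not depend on the data. With high probability every hypothesis on it generalizes, so it does not matter which one the adversary steers us toward.
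\end{enumerate}
The realized noise rate is not exactly $\eta$, which adds a little to the failure probability. When $\delta$ is too small to absorb this, we repeat the experiment \emph{on the same corrupted sample} and mix the hypotheses. With the data fixed, the repetitions are independent, so no special amplification theorem is needed.

For Theorem~\ref{res:det} we avoid mixing. Unless $\eta\ll\eps$, the mismatch in noise rates changes probabilities only by a factor close to $1$, and one run suffices. If $\eta\ll\eps$, we can afford to select a hypothesis by its error on the corrupted sample.

\subsection{Proof sketch for Theorem~\ref{res:sep}}

Each concept is a pseudorandom function together with a sparse Bloom filter holding all prefixes of its key. A nasty adversary can clear the filter. A malicious adversary can only set additional bits, which creates polynomially many false positives. In that case the learner can find the key by extending prefixes one bit at a time.

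\section{Definitions and preliminaries}

\subsection{Learning}

The domain $X$ is finite, and $\cC$ is a class of functions $X\to\bits$. Given a target $c\in\cC$, a distribution $P$ on $X$ and a possibly randomized hypothesis $h$, let $\err_P(h)=\Pr_{x\sim P,\,h}[h(x)\ne c(x)]$. Let $P_c$ be the distribution of $(x,c(x))$ for $x\sim P$. For a clean sample $S=((x_i,c(x_i)))_{i\in[N]}$, let $\err_S(h)=\frac1N\sum_i\Pr_h[h(x_i)\neq c(x_i)]$.

For a distribution $\cD$ on $X$, the noise models are as follows.
\begin{itemize}
\item \textbf{$\eta$-rate malicious noise.} Examples are produced one at a time. For each, an independent coin is tossed. With probability $1-\eta$ the example is a fresh draw from $\cD_c$. Otherwise the adversary chooses it, knowing the earlier examples.
\item \textbf{$\eta$-rate nasty noise.} The adversary sees $S\sim(\cD_c)^N$, picks $Z\subseteq[N]$, and overwrites the examples indexed by $Z$ arbitrarily. The learner receives the result $S'$. The set $Z$ may depend on $S$ in any way, provided that the marginal distribution of $|Z|$ is $\Bin(N,\eta)$.
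\end{itemize}
The learner's coins are independent of the data and of the adversary. An algorithm \emph{$(\eps,\delta)$-learns} $\cC$ in a given model if, for every $c\in\cC$, every $\cD$ and every adversary, its output $h$ satisfies $\err_{\cD}(h)\le\eps$ with probability at least $1-\delta$. As in the time bounds of \cite{BHMS26}, selecting or copying an example has unit cost.

\subsection{A tool from probability}

\begin{fact}[Hoeffding's inequality \cite{Hoe63}]
Let $Y$ be the average of $N$ independent $[0,1]$-valued random variables, and let $t>0$. Each of the events $Y\ge\mathbb{E}Y+t$ and $Y\le\mathbb{E}Y-t$ has probability at most $e^{-2Nt^2}$.
\end{fact}

\section{Resampling and Occam's razor: Proof of Theorem~\ref{res:main}}\label{sec:main}

\begin{theorem}[Formal version of Theorem~\ref{res:main}]\label{thm:main}
Let $\eps,\delta,\eta\in(0,1)$ and $\eps^\star=\eps(1-\eta)+\eta$. Suppose that $A$ uses $n$ examples, runs in time $T$, and $(\eps,\delta)$-learns $\cC$ with $\eta$-rate malicious noise. Then for some
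\[
k=O\!\left(\frac{\log(1/\delta)}{\eps^2}\right)
\qquad\text{and}\qquad
N=O\!\left(\frac{n\log(2|X|)+n^2\log(1/\delta)}{\eps^2}\right),
\]
there is an algorithm that uses $N$ examples, runs in time $O(N+k(n+T))$, and $(1.01\eps^\star,1.01\delta)$-learns $\cC$ with $\eta$-rate nasty noise.
\end{theorem}

This implies \cite[Theorem~7]{BHMS26}, which has the same bound on $k$ and allows $mk$ examples and time $O(k(m+T))$, where $m=O(n^4\log^2(2|X|)/\eps^4)$.

Note that $\eps^\star\ge\max(\eps,\eta)$. We may assume $\delta,\eta<100/101$, since otherwise the conclusion is trivial. Set $\tau=10^{-6}\eps$. Given a number of runs $k\geq1$, chosen below, let $N$ be the least power of two such that
\begin{equation}\label{eq:N}
N\tau^2\ \ge\ n\ln(2|X|)+n^2\ln(3000k/\delta).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textsc{Resample}$(A,k,S')$

\smallskip
\textbf{Input:} The learner $A$, an integer $k$, and a corrupted sample $S'$ of size $N$.
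\begin{enumerate}
\item For $j=1,\dots,k$, draw $n$ examples from $S'$ uniformly with replacement, and run $A$ on them with fresh coins $r_j$ to obtain $h_j$.
\item Output the hypothesis that, on input $x$, returns $h_j(x)$ for a uniformly random $j\in[k]$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{The two ingredients and the proof of Theorem~\ref{thm:main}}

Fix $c$, $\cD$ and a nasty adversary, and let $\alpha=|Z|/N$. We say that
\begin{itemize}
\item the data $(S,Z,S')$ is \emph{typical} if $|\alpha-\eta|\le\tau/n$;
\item run $j$ is \emph{good} if $\err_S(h_j)\le\eps^\star+\tau$, and \emph{bad} otherwise;
\item run $j$ \emph{generalizes} if $\err_{\cD}(h_j)\le\err_S(h_j)+\tau$.
\end{itemize}
A good run that generalizes has $\err_{\cD}(h_j)\le\eps^\star+2\tau$.

\begin{lemma}[Fixing the data]\label{lem:data}
Conditioned on any typical value of $(S,Z,S')$, the runs are independent, and each is bad with probability at most $\delta+\tau$.
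\end{lemma}

\begin{lemma}[Fixing the coins]\label{lem:coins}
With probability at least $1-\delta/1000$, the data is typical and every run generalizes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} from the two lemmas]
In each of two cases, we bound the probability that the data is typical and too many runs are bad. We then take a union bound with the failure event of Lemma~\ref{lem:coins}.

\textbf{Case 1: $\delta\ge\eps/1000$.} Take $k=1$. Here $\tau\le\delta/1000$. So except with probability $\delta+\tau+\delta/1000\le1.01\delta$, the single run is good and generalizes. Its error is then at most $\eps^\star+2\tau\le1.01\eps^\star$.

\textbf{Case 2: $\delta<\eps/1000$.} Take $k=\lceil\tau^{-2}\ln(1/\delta)\rceil$. On typical data, Lemma~\ref{lem:data} and Hoeffding's inequality show that the fraction of bad runs exceeds $\delta+2\tau$ with probability at most $e^{-2k\tau^2}\le\delta$. So except with probability $\delta+\delta/1000$, the output has error
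\[
\frac1k\sum_{j=1}^k\err_{\cD}(h_j)\ \le\ (\eps^\star+2\tau)+(\delta+2\tau)\ \le\ 1.01\eps^\star.
\]

Finally, $\ln(1/\delta)=\Omega(1)$, and $1/\eps<1/\delta$ in Case~2. Hence $\ln(3000k/\delta)=O(\log(1/\delta))$ in both cases, and \eqref{eq:N} gives the claimed bound on $N$. The time bound is immediate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:data}}

Once $(S,Z,S')$ is fixed, each run depends only on its own draws and coins, so the runs are independent. Let $P$ be the distribution of $x_i$ for a uniform $i\notin Z$, and let $R$ be the distribution of $S'_i$ for a uniform $i\in Z$. (If either index set is empty, choose that distribution arbitrarily.) Define
\[
Q_t=(1-t)P_c+tR .
\]
Each run gives $A$ a sequence of $n$ independent draws from $Q_\alpha$.

Suppose the draws came from $Q_\eta$ instead. This is exactly $\eta$-rate malicious noise over the distribution $P$, with an adversary that draws its examples from $R$. Since $A$ learns under every distribution, its output would have $\err_P>\eps$ with probability at most $\delta$.

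One draw from $Q_\alpha$ can be coupled with one from $Q_\eta$ so that they differ with probability at most $|\alpha-\eta|\le\tau/n$. Hence, in the actual run, $\err_P(h_j)>\eps$ has probability at most $\delta+\tau$. Whenever $\err_P(h_j)\le\eps$, the run is good, because
\[
\err_S(h_j)\ \le\ (1-\alpha)\eps+\alpha\ =\ \eps^\star+(1-\eps)(\alpha-\eta)\ \le\ \eps^\star+\tau.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:coins}}

Since $|Z|\sim\Bin(N,\eta)$, Hoeffding's inequality and \eqref{eq:N} show that the data is atypical with probability at most $2e^{-2N\tau^2/n^2}\le2\delta/3000$.

For generalization, condition only on the coins $r_1,\dots,r_k$ of $A$. They are independent of $S$, so $S$ is still distributed as $(\cD_c)^N$. The set
\[
\mathcal H=\{A(U;r_j): U\in(X\times\bits)^n,\ j\in[k]\}
\]
is now fixed and has at most $k(2|X|)^n$ elements. It contains $h_1,\dots,h_k$, whatever the adversary does and whichever examples are drawn from $S'$.

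For each $h\in\mathcal H$, the quantity $\err_S(h)$ is an average of $N$ independent $[0,1]$-valued variables with mean $\err_{\cD}(h)$. By Hoeffding's inequality, a union bound and \eqref{eq:N},
\[
\Pr\big[\exists h\in\mathcal H:\ \err_{\cD}(h)>\err_S(h)+\tau\big]\ \le\ k(2|X|)^ne^{-2N\tau^2}\ \le\ \delta/3000 .
\]
Adding the two failure probabilities proves the lemma, and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Keeping the hypothesis deterministic: Proof of Theorem~\ref{res:det}}

\begin{theorem}[Formal version of Theorem~\ref{res:det}]\label{thm:det}
In the setting of Theorem~\ref{thm:main}, suppose that the hypotheses of $A$ are deterministic and can be evaluated in time $T_{\mathrm{eval}}$. Then the same error, confidence and sample bounds are achieved by an algorithm that calls $A$ at most $O(\log(1/\delta))$ times and returns one of the resulting hypotheses. It runs in time $O((T+NT_{\mathrm{eval}})\log(1/\delta))$.
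\end{theorem}

\begin{proof}
Keep the notation of Section~\ref{sec:main}. Replace Step~2 of \textsc{Resample} by returning an $h_j$ with the fewest mistakes on $S'$. Both lemmas still hold, since they concern only Step~1.

\textbf{Case 1: $\eta\ge\eps/1000$.} Take $k=1$. Both $\eta$ and $1-\eta$ are at least $1000\tau$. So on typical data, both $\alpha/\eta$ and $(1-\alpha)/(1-\eta)$ are at most $1+1/(1000n)$. In the proof of Lemma~\ref{lem:data} we therefore have, pointwise,
\[
(Q_\alpha)^n\ \le\ \Big(1+\frac1{1000n}\Big)^n(Q_\eta)^n\ \le\ e^{0.001}(Q_\eta)^n .
\]
Using this in place of the coupling shows that the run is bad with probability at most $e^{0.001}\delta$. By Lemma~\ref{lem:coins}, the error is at most $\eps^\star+2\tau$ except with probability $(e^{0.001}+0.001)\delta\le1.01\delta$.

\textbf{Case 2: $\eta<\eps/1000$.} Take $k=\lceil200\ln(1/\delta)\rceil$. On typical data, all runs are bad with probability at most $(\delta+\tau)^k\le0.995^k\le\delta$. So except with probability $1.001\delta$, the data is typical, some run is good, and every run generalizes. The error rates of any hypothesis on $S$ and on $S'$ differ by at most $\alpha\le\eta+\tau$. The returned hypothesis $h$ therefore has $\err_S(h)\le\eps^\star+\tau+2\alpha$, and so
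\[
\err_{\cD}(h)\ \le\ \eps^\star+2\eta+4\tau\ \le\ 1.01\eps^\star .
\]
In both cases $k=O(\log(1/\delta))$, which gives the sample and time bounds.
\end{proof}

\section{A fixed-distribution separation: Proof of Theorem~\ref{res:sep}}

Like \cite{BHMS26}, we allow the malicious adversary to be \emph{strong}: it sees the whole clean sample and all the noise coins before choosing its corruptions. Efficient learners must output efficiently evaluable hypotheses.

\begin{theorem}[Formal version of Theorem~\ref{res:sep}]\label{thm:sep}
Assume that one-way functions exist. Let $\eta_M=2^{-12}$, and let $\eta_N\in(0,\eta_M)$ be any constant. For all large $d$ there is a class $\cC$ over $\bits^d$ such that, under the uniform distribution:
\begin{enumerate}
\item A $\mathrm{poly}(d)$-time algorithm learns $\cC$ to error $4\eta_M$, with probability $1-e^{-\Omega(d)}$, under $\eta_M$-rate strong malicious noise.
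\item For every $\mathrm{poly}(d)$-time algorithm, there are a target and an $\eta_N$-rate nasty adversary against which it achieves error at most $0.49$ with probability only $d^{-\omega(1)}$.
\end{enumerate}
\end{theorem}

We use two standard facts, both of which the original proof also uses.

\begin{fact}[Pseudorandom functions \cite{GGM86,HILL99}]\label{fact:prf}
If one-way functions exist, there is an efficiently computable family $f_\sigma:\bits^d\to\bits$, with keys $\sigma\in\{0,1\}^\ell$ and $d\le\ell\le\mathrm{poly}(d)$, such that every $\mathrm{poly}(d)$-time oracle algorithm has advantage $d^{-\omega(1)}$ in distinguishing $f_\sigma$, for uniform $\sigma$, from a uniformly random function.
\end{fact}

\begin{fact}[Extractors \cite{GUV09}; see {\cite[Theorem~6.36]{Vad12}}]\label{fact:ext}
There is a constant $a$ such that, for all integers $b\ge1$ and $L\ge2b$, there is an efficiently computable map $\Ext:\{0,1\}^L\times\{0,1\}^u\to\{0,1\}^b$, with $2^u\le L^a$, satisfying the following. If $s$ is uniform on a set of at least $4^b$ strings and $y$ is an independent uniform seed, then $\Ext(s,y)$ is within total variation distance $1/4$ of uniform.
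\end{fact}

\subsection{The concept class}

Let $L=\ell+1$, and let $w=2^b$ be the least power of two with $w\ge L^{a+1}/\eta_N$. Then $b=O(\log d)$, so $2b\le L$ and $b+8\le d$ for large $d$. Pad each string $s$ of length at most $\ell$ injectively to $\bar s=s10\cdots0\in\{0,1\}^L$, and define
\[
B(s)=\{\Ext(\bar s,y):y\in\{0,1\}^u\},\qquad
M_\sigma=\bigcup_{s\text{ a prefix of }\sigma}B(s).
\]
A key has $L$ prefixes, so $|M_\sigma|\le L^{a+1}\le\eta_Nw$. Moreover, for every $M\subseteq\{0,1\}^b$,
\begin{equation}\label{eq:few}
\text{if $|M|\le w/2$, then fewer than $w^2$ strings $s$ satisfy $B(s)\subseteq M$.}
\end{equation}
Otherwise, $\Ext$ applied to a uniformly random such string would always land in $M$, contradicting Fact~\ref{fact:ext}.

The \emph{key side} of $\bits^d$ consists of the points whose first eight coordinates are $+1$. It has mass $\kappa=2^{-8}$. The next $b$ coordinates divide it into $w$ equal blocks, indexed by $\{0,1\}^b$. The concept $c_\sigma$ equals $-1$ on the blocks in $M_\sigma$, equals $+1$ on the other blocks, and equals $f_\sigma$ off the key side. Let $\cC=\{c_\sigma:\sigma\in\{0,1\}^\ell\}$.

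\subsection{Proof of part (1): Learning with malicious noise}

Let the target be $c_\sigma$, and take $N=Cw^2\ell$ examples for a large constant $C$. By Hoeffding's inequality and union bounds over the $w$ blocks and the $2^\ell$ keys, the following hold with probability $1-e^{-\Omega(d)}$:
\begin{enumerate}
\item[(i)] every block contains at least $\kappa N/(2w)$ uncorrupted examples;
\item[(ii)] at most $1.5\eta_MN$ examples are corrupted;
\item[(iii)] every concept with error above $4\eta_M$ makes more than $3\eta_MN$ mistakes on the clean sample.
\end{enumerate}
The learner computes the set $M$ of blocks that contain at least $\kappa N/(2w)$ examples labeled $-1$. By (i), $M\supseteq M_\sigma$. In a block outside $M_\sigma$, every example labeled $-1$ is corrupted, so (ii) gives $|M\setminus M_\sigma|\le3\eta_Mw/\kappa=3w/16$. Thus $|M|\le w/2$. (If this fails, the learner stops with an arbitrary output.)

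Next the learner explores the binary tree of strings of length at most $\ell$, starting at the root and pruning every $s$ with $B(s)\not\subseteq M$. By \eqref{eq:few}, fewer than $w^2$ nodes survive, so this takes polynomial time. No prefix of $\sigma$ is pruned, so $\sigma$ is among the surviving leaves.

The learner outputs the concept $c_{\sigma'}$, with $\sigma'$ a surviving leaf, that makes the fewest mistakes on the corrupted sample. By (ii) and comparison with $c_\sigma$, it makes at most $1.5\eta_MN$ mistakes there, and hence at most $3\eta_MN$ on the clean sample. By (iii), its error is at most $4\eta_M$.\qed

\subsection{Proof of part (2): Hardness with nasty noise}

The adversary changes every key-side label $-1$ to $+1$. Each example is affected independently with probability $p=\kappa|M_\sigma|/w\le\eta_N$. The adversary also puts each remaining index into $Z$ independently with probability $(\eta_N-p)/(1-p)$, leaving its example unchanged. Then $|Z|\sim\Bin(N,\eta_N)$ for any sample size $N$, as required. The learner sees uniform points, labeled $+1$ on the key side and by $f_\sigma$ elsewhere.

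Given an efficient learner, consider the following distinguisher with oracle $f$. It generates such a sample using $f$ in place of $f_\sigma$, and runs the learner to obtain $h$. It accepts if $h$ agrees with $f$ on at least a $0.503$ fraction of $d$ fresh uniform points.

Suppose $f=f_\sigma$ and $h$ has error at most $0.49$ with respect to $c_\sigma$. Then $h$ agrees with $f$ on a uniform point with probability at least $0.51-\kappa>0.506$, so the distinguisher accepts with probability $1-e^{-\Omega(d)}$.

Suppose instead that $f$ is a random function. Except with probability $\mathrm{poly}(d)2^{-d}$, the test points are distinct and were not queried before. Their labels are then independent fair coins, so the distinguisher accepts with probability $e^{-\Omega(d)}$.

By Fact~\ref{fact:prf}, the learner's success probability is $d^{-\omega(1)}$ on average over $\sigma$, and hence for some $\sigma$.\qed

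\end{document}
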